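\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{|\!|\!| #1|\!|\!|}
\DeclareMathOperator{\msign}{msign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\title{Subspace Optimization without a Sample Penalty:\\ Optimal Rates for Muon with Sketched Residual Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace variants of Muon train an $m\times n$ weight matrix with $O((m+n)r)$ optimizer state. \citet{Yang} proved an $O(N^{-1/4})$ rate for one such method, PMRC, in a stationarity measure that depends on the chosen basis. We propose DMRC, which uses the same order of memory and controls a stronger, basis-free measure: the sum of the $r$ largest singular values of the gradient plus $\sqrt r$ times the Euclidean norm of the others. Under the same assumptions, DMRC reaches a small accuracy $\epsilon$ with $O(rL_r\Delta\sigma^2\epsilon^{-4})$ stochastic gradients. The constant $L_r$ is at most the spectral smoothness constant and at most $r$ times the Frobenius one. The bound contains neither logarithms nor the dimensions $m,n$, and it is minimax optimal even among algorithms with unlimited memory. PMRC with SVD bases can need $\Omega(r)$ times as many gradients in this measure, however it is tuned. The main tool is a \emph{dyadic residual correction}, which writes gradients directly into the weights and removes their large singular components with single-use sketches. With clipping, DMRC is also optimal when the noise has only a finite $p$-th moment, for every $p\in(1,2]$.
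\end{abstract}

\section{Introduction}
Optimizer states take up much of the memory used to train large language models. Muon \citep{Jordan}, for example, keeps a momentum matrix as large as each weight $W\in\R^{m\times n}$. Subspace methods such as GaLore \citep{GaLore} store only an orthonormal basis $P\in\R^{m\times r}$ and statistics of the projected gradient, at a cost of $O((m+n)r)$.

Projection alone can fail to converge \citep{GoLore}. \citet{Yang} therefore combine a Muon step inside the subspace with an SGD step outside it. Suppose that $F$ is $L$-smooth in the Frobenius norm, the initial gap is $\Delta$, and the gradient variance is $\sigma^2$. Their Theorems 3 and 4 show that the resulting method, PMRC, satisfies
\begin{equation}\label{eq:old}
\frac1N\sum_{t=1}^N\E\big[\norm{P_t^\top\nabla F(W_t)}_*+\norm{(I-P_tP_t^\top)\nabla F(W_t)}_F\big]=O(N^{-1/4}),
\end{equation}
where $P_t$ is the basis in use at step $t$. The exponent is optimal \citep{Arjevani}, but the guarantee has two weaknesses. When the basis misses the gradient, the measure falls back to the Frobenius norm. Also, the analysis yields at best the complexity $O(r^2L\Delta\sigma^2\epsilon^{-4})$, which SGD attains without any state, by \citet{Ghadimi} and a comparison of norms. We ask \emph{whether rank-$r$ state can deliver the advantage of Muon on the leading $r$ singular directions of the true gradient, using no more samples than unlimited memory would.} The answer is yes, up to universal constants.

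\textbf{Dyadic Muon with Residual Correction (DMRC).} We measure the gradient in a norm $\norm{\cdot}_{(r)}$ that controls the measure in \eqref{eq:old} for all bases at once and can exceed it by a factor $\sqrt r$. Under the assumptions of \citet{Yang}, DMRC makes this norm at most $\epsilon$ with
\[
O\big(L_r\Delta\epsilon^{-2}+rL_r\Delta\sigma^2\epsilon^{-4}\big),\qquad L_r\le\min\{rL,L_*\},
\]
stochastic gradients, where $L_*$ is the spectral smoothness constant (Theorem~\ref{thm:multi}). The difficulty is that a good step is a full-rank, nonlinear function of a gradient average that cannot be stored. DMRC builds this step inside the weights, while a hierarchy of sketches of total rank $O(r)$ keeps the intermediate query points close to the starting point.

\textbf{Heavy-tailed noise and optimality.} If the noise has only a finite $p$-th moment, clipped DMRC uses $O(rL_r\Delta\sigma^{p/(p-1)}\epsilon^{-(3p-2)/(p-1)})$ gradients (Theorem~\ref{thm:heavy}). A lower bound of \citet{ZhangLin} implies that both stochastic complexities are optimal, whatever memory is allowed (Theorem~\ref{thm:lower}). We also show that PMRC needs $\Omega(r^2L_*\Delta\sigma^2\epsilon^{-4})$ gradients in our measure (Theorem~\ref{thm:pmrc}), so the improvement requires a new algorithm.

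\section{Related Work}
We first discuss low-memory optimizers, and then the theory of Muon and the tools that we borrow.

\subsection{Memory-Efficient Optimization}
GaLore \citep{GaLore} takes its basis from a stochastic gradient, and GoLore \citep{GoLore} draws it at random. Fira \citep{Fira} and FRUGAL \citep{FRUGAL} return the discarded residual to the update, an idea shared by PMRC and our method. Sketchy \citep{Sketchy} compresses a preconditioner, while MoFaSGD \citep{MoFa} keeps a factored momentum.

The closest result after \citet{Yang} is DRAM \citep{DRAM}, which runs Muon on a mixture of principal and random directions. With total rank $r$, its guarantee gives at best $O((m/r)^4\,rL_*\Delta\sigma^2\epsilon^{-4})$ gradients for nuclear-norm stationarity. Our main bound has no dependence on $m$. Converted to the nuclear norm, it improves on that of DRAM by a factor $(m/r)^2$.

\subsection{Muon and Matrix Sketching}
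\citet{Hubler} and \citet{ZhangLin} determine the complexity of nuclear-norm stationarity under heavy-tailed noise. \citet{Tao} give tight bounds for Muon and SGD under a covariance bound. The Muon guarantees in these works use $\Theta(mn)$ state.

\citet{Carlson} approximate the spectral descent direction of a stored gradient by a randomized low-rank sign and a rescaled remainder. Our final step has a similar form. The two-sided sketch comes from \citet{Clarkson} and \citet{Tropp}, and our error estimate for it follows \citet{HMT} and \citet{Tropp}. Dyadic decomposition of a stream is classical \citep{Bentley}. Retiring a sketch once it has been used, and giving shorter blocks coarser sketches, are ideas from adversarially robust streaming \citep{BenEliezer,WoodruffZhou}. What is new here is their use to control the optimizer's own trajectory, and the resulting optimal rates.

\section{Notation and Assumptions}
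\textbf{Notation.} Throughout, $1\le r\le m\le n$. We write $\norm{\cdot}_2$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the spectral, Frobenius and nuclear norms, and $\ip XY=\tr(X^\top Y)$. For a compact SVD $X=USV^\top$, let $\msign(X)=UV^\top$, with $\msign(0)=0$. The singular values of $X$ are $s_1\ge s_2\ge\cdots$, and $X_{>\ell}$ is $X$ with its leading $\ell$ singular components removed. A \emph{basis} is a matrix $P$ with orthonormal columns, and $Q=I-PP^\top$. For an integer $1\le\ell\le m$, define the dual pair of norms
\[
\norm D_{[\ell]}=\max\{\norm D_2,\ \norm D_F/\sqrt\ell\},\qquad
\norm X_{(\ell)}=\max\{\ip XD:\norm D_{[\ell]}\le1\}.
\]
The second is a $K$-functional from interpolation theory \citep{Holmstedt}. It has the following elementary properties.

\begin{lem}\label{lem:norm}
Let $1\le\ell\le\ell'\le m$, and let $P$ be a basis with $d$ columns.
\begin{enumerate}
\item[(a)] $\norm X_{(1)}=\norm X_F$, $\norm X_{(m)}=\norm X_*$, and $\norm X_{(\ell)}\le\norm X_{(\ell')}\le\sqrt{\ell'/\ell}\,\norm X_{(\ell)}$.
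\item[(b)] $\norm{P^\top X}_*\le\max\{1,\sqrt{d/\ell}\}\norm X_{(\ell)}$ and $\norm X_{(\ell)}\le\norm{P^\top X}_*+\sqrt\ell\,\norm{QX}_F$.
\item[(c)] $\norm{X_{>\ell}}_2^2+\norm{X_{>\ell}}_F^2/\ell\le\norm X_{(\ell)}^2/\ell^2$.
\end{enumerate}
\end{lem}
It follows that
\begin{equation}\label{eq:compare}
\norm X_{(r)}\le\sum_{i\le r}s_i+\sqrt r\,\norm{X_{>r}}_F\le2\norm X_{(r)},
\qquad
\norm{P^\top X}_*+\norm{QX}_F\le2\norm X_{(r)}
\end{equation}
for every basis $P$ with $r$ columns. If $X$ has rank $r$, equal nonzero singular values and $P^\top X=0$, the mixed measure is only $\norm X_{(r)}/\sqrt r$.

\begin{assumption}[Smoothness]\label{ass:smooth}
\textnormal{For all $W,W'$, $\norm{\nabla F(W)-\nabla F(W')}_{(r)}\le L_r\norm{W-W'}_{[r]}$.}
\end{assumption}
Let $L$ be the Lipschitz constant of $\nabla F$ in the Frobenius norm, and $L_*$ its Lipschitz constant from the spectral to the nuclear norm. By Lemma~\ref{lem:norm}(a), the smallest valid constants satisfy
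\begin{equation}\label{eq:L}
L\le L_r\le\min\{rL,L_*\}.
\end{equation}
Assumption~\ref{ass:smooth} thus admits exactly the objectives considered by \citet{Yang}.

\begin{assumption}[Lower boundedness]\label{ass:gap}
\textnormal{The initial value of $F$ exceeds $\inf F$ by at most $\Delta$.}
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{ass:noise}
\textnormal{Each query at $W$ uses fresh randomness and returns $g(W)=\nabla F(W)+\xi$ with $\E\xi=0$ and $\E|\xi|^2\le\nu^2$. Here $|\cdot|$ is a fixed inner-product norm with $|\cdot|\ge\norm{\cdot}_{(r)}$, which the algorithm need not know.}
\end{assumption}
This is a weighted variance condition in the style of \citet{Kovalev}. The law of $\xi$ may depend arbitrarily on $W$. It covers two standard models.
\begin{itemize}
\item If $\E\norm\xi_F^2\le\sigma^2$, as in \citet{Yang}, take $|X|=\sqrt r\norm X_F$ and $\nu^2=r\sigma^2$.
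\item If $\E[\xi\xi^\top]\preceq\Sigma^2$ with $\Sigma\succ0$, take $|X|=\norm{\Sigma^{1/2}}_F\norm{\Sigma^{-1/2}X}_F\ge\norm X_*$ and $\nu=\norm\Sigma_*$.
\end{itemize}

\section{Dyadic Muon with Residual Correction (DMRC)}
One stage of DMRC turns $T$ stochastic gradients into an approximate steepest-descent step for $\norm{\cdot}_{[r]}$. We describe a single stage and then chain stages together. All proofs are in the appendices.

\subsection{Single-Stage DMRC}
A \emph{sketch of size $\ell$} of $A\in\R^{m\times n}$ consists of independent standard Gaussian matrices $\Omega\in\R^{n\times4\ell}$ and $\Psi\in\R^{16\ell\times m}$, together with $A\Omega$ and $\Psi A$. It is linear in $A$, so summands can be added one at a time. To \emph{decode} it, compute
\begin{equation}\label{eq:decode}
P=\text{a basis of }\mathrm{range}(A\Omega),\qquad M=(\Psi P)^\dagger\Psi A.
\end{equation}
If $A\Omega=0$, both matrices are empty and their product is zero. Define
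\begin{equation}\label{eq:direction}
R=A-PM,\qquad D=\tfrac12\norm M_*\,P\msign(M)+\ell R.
\end{equation}
Like the PMRC update, $D$ is a low-rank Muon step plus a weighted residual. We want a stage to move by $-\eta D$, where $\ell=r$ and $A$ is the average of its gradients.

The residual $R$ is too large to store. We can instead write each gradient into the weights as it arrives, and take $PM$ back later. However, waiting until the end of the stage lets the query points stray as much as order $r$ times farther than the final step. Decoding one sketch repeatedly also causes trouble, because later gradients then depend on $\Omega$ and $\Psi$ and the Gaussian error bounds no longer apply.

We therefore use many sketches and decode each at most once. Let $T=2^J$. Level $j\in\{0,\dots,J\}$ divides $\{1,\dots,T\}$ into consecutive \emph{blocks} of length $T/2^j$, and gives each block its own sketch of size
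\[
\ell_j=\lfloor r2^{-j/4}\rfloor.
\]
A level is \emph{active} if $\ell_j\ge1$; other levels keep no sketch. When a block ends, its low-rank correction replaces those of its sub-blocks. The sizes $\ell_j$ decay fast enough to sum to $O(r)$. They decay more slowly than the block sums, which scale as $2^{-j/2}$, so the residuals are summable too. Algorithm~\ref{alg:single} gives the details.

\begin{algorithm}[t]
\caption{Single-Stage DMRC}\label{alg:single}
\textbf{Input}: $W_1$, rank $r$, length $T=2^J$, step size $\eta$
\begin{algorithmic}[1]
\STATE Start an empty sketch at each active level; all corrections $C_j$ are initially zero
\FOR{$t=1,\dots,T$}
\STATE Query $G_t=g(W_t)$ and add $G_t/T$ to every sketch
\STATE Let $j$ be the smallest level for which $T/2^j$ divides $t$
\STATE If level $j$ is active, decode its sketch into $(P,M)$ and store $C_j=PM$ in factored form
\STATE Set $W_{t+1}=W_t-\eta r\big(G_t/T-C_j+\sum_{i>j}C_i\big)$
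\STATE Set $C_i=0$ for $i>j$; restart the sketches of active levels $i\ge j$ with fresh Gaussian matrices
\ENDFOR
\STATE Replace $W_{T+1}$ by $W_{T+1}-\frac\eta2\norm M_*P\msign(M)$, using the last decoded pair
\end{algorithmic}
\end{algorithm}

\begin{thm}[Single-stage DMRC]\label{thm:single}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:noise}, let $0<\eta\le10^{-5}/L_r$ and $v=\norm{\nabla F(W_1)}_{(r)}$. Algorithm~\ref{alg:single} satisfies
\[
\E F(W_{T+1})\le F(W_1)-\frac{\eta v^2}{30}+\frac{600\eta\nu^2}{T},
\qquad
\max_{t\le T}\E\norm{\nabla F(W_t)}_{(r)}^2\le3v^2+\frac{\nu^2}{T}.
\]
\end{thm}

\begin{rem}\textnormal{Level $j$ stores at most $24(m+n)\ell_j$ numbers, and $\sum_j\ell_j\le7r$. The state is therefore $O((m+n)r)$ for every $T$, and an iteration takes $O(mnr)$ arithmetic operations. As in \citet{Yang}, the weights and the current gradient are not counted as state. The optimizer only adds to the weights and never reads them.}\end{rem}

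\subsection{Multi-Stage DMRC}
Multi-stage DMRC calls Algorithm~\ref{alg:single} $K$ times. We write $W_{k,t}$ for the iterates of stage $k$ and set $W_{k+1,1}=W_{k,T+1}$. It uses $N=KT$ stochastic gradients. The following is our main result.

\begin{thm}[Multi-stage DMRC]\label{thm:multi}
Under Assumptions~\ref{ass:smooth}--\ref{ass:noise}, for every $K\ge1$, $T=2^J$ and $0<\eta\le10^{-5}/L_r$,
\begin{equation}\label{eq:main}
\frac1N\sum_{k=1}^K\sum_{t=1}^T\E\norm{\nabla F(W_{k,t})}_{(r)}^2\le\frac{90\Delta}{\eta K}+\frac{54001\,\nu^2}{T}.
\end{equation}
For $0<\epsilon\le\sqrt{L_r\Delta}$ and $\eta=10^{-5}/L_r$, suitable $K$ and $T$ make this at most $\epsilon^2$ with
\[
N=O\Big(\frac{L_r\Delta}{\epsilon^2}+\frac{L_r\Delta\nu^2}{\epsilon^4}\Big),
\]
where the hidden constant is universal.
\end{thm}

\begin{rem}\textnormal{The bound behind \eqref{eq:old} contains, up to constants, the terms $\Delta/(\eta N)$, $\sigma\sqrt{r\beta}$ and $Lr\eta/\beta$, where $\beta$ is the momentum parameter. By the AM--GM inequality, it is $\Omega((r^2L\Delta\sigma^2/N)^{1/4})$ for every tuning. Theorem~\ref{thm:multi} with $\nu^2=r\sigma^2$ replaces $r^2L$ by $rL_r$. By \eqref{eq:L}, this is never larger and can be $r$ times smaller. At the same time, \eqref{eq:compare} shows that the new guarantee covers every basis, including the leading singular subspace of the true gradient.}\end{rem}

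\begin{rem}\textnormal{Under the covariance model, we obtain $O(L_*\Delta\epsilon^{-2}+L_*\Delta\norm\Sigma_*^2\epsilon^{-4})$ for every $r$. This is the tight nuclear-norm complexity of full Muon found by \citet{Tao}. If the leading $r$ singular values carry a constant fraction of $\norm{\nabla F}_*$ along the trajectory, DMRC thus matches Muon in the nuclear norm itself, even when the noise has full rank. Without that condition, Lemma~\ref{lem:norm}(a) gives $\norm X_*\le\sqrt{m/r}\norm X_{(r)}$. Under Frobenius variance, the resulting complexity is $O((m/r)^2\,rL_r\Delta\sigma^2\epsilon^{-4})$ for small $\epsilon$, which is the comparison with DRAM stated earlier.}\end{rem}

\section{Heavy-Tailed Noise and Optimality}
We now drop the finite-variance requirement and then show that the rates cannot be improved.

\subsection{Clipped DMRC}
Clipping is a standard remedy for heavy tails \citep{ZhangClip}. Define
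\[
\clip(X)=\frac{\tau X}{\max\{\tau,\norm X_{(r)}\}}.
\]
Clipped DMRC is the multi-stage method with $G_t=\clip(g(W_t))$ in line 3. This requires the singular values of the current gradient, but no further persistent state.

\begin{thm}[Clipped DMRC]\label{thm:heavy}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:gap} hold, and replace the variance bound in Assumption~\ref{ass:noise} by $\E\norm\xi_{(r)}^p\le\sigma^p$ with $p\in(1,2]$. For $0<\epsilon\le\min\{\sigma,\sqrt{L_r\Delta}\}$, set
\[
\eta=\frac{10^{-5}}{L_r},\qquad \tau=\sigma\Big(\frac{1600\sigma}{\epsilon}\Big)^{\frac1{p-1}},\qquad K=\Big\lceil\frac{100\Delta}{\eta\epsilon^2}\Big\rceil,
\]
and let $T$ be the smallest power of two with $T\ge1600r\tau/\epsilon$. Then
\[
\frac1N\sum_{k=1}^K\sum_{t=1}^T\E\norm{\nabla F(W_{k,t})}_{(r)}\le4\epsilon,
\qquad N=O_p\Big(rL_r\Delta\,\sigma^{\frac p{p-1}}\epsilon^{-\frac{3p-2}{p-1}}\Big).
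\]
\end{thm}

\subsection{Lower Bounds}
The first lower bound is a direct consequence of Theorem 3.1 of \citet{ZhangLin}.

\begin{thm}[Unlimited memory]\label{thm:lower}
For each $p\in(1,2]$ there are $c_p,C_p>0$ with the following property. Suppose that
\begin{equation}\label{eq:regime}
0<\epsilon\le c_p\min\{\sigma,\sqrt{L_*\Delta}\},\qquad
n\ge C_p\frac{L_*\Delta}{\epsilon^2}\Big[\log\Big(3+\frac{L_*\Delta}{\epsilon^2}\Big)+\frac p{p-1}\log\Big(3+\frac\sigma\epsilon\Big)\Big].
\end{equation}
Consider objectives with spectral smoothness at most $L_*$ and gap at most $\Delta$, and unbiased oracles with $\E\norm\xi_*^p\le\sigma^p$. In the worst case, any randomized algorithm that observes only stochastic gradients needs
\[
\Omega_p\Big(rL_*\Delta\,\sigma^{\frac p{p-1}}\epsilon^{-\frac{3p-2}{p-1}}\Big)
\]
queries to reach a point $W$ with $\E\norm{\nabla F(W)}_{(r)}\le\epsilon$.
\end{thm}

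\begin{rem}\textnormal{These instances satisfy Assumption~\ref{ass:smooth} with $L_r=L_*$, and $\norm\xi_F\le\norm\xi_{(r)}\le\norm\xi_*$. Stopping DMRC at a uniformly random iteration produces a single output point. Hence Theorem~\ref{thm:multi} with $\nu^2=r\sigma^2$, and Theorem~\ref{thm:heavy}, are optimal jointly in $r,L_r,\Delta,\sigma,\epsilon$ in the regime \eqref{eq:regime}. The weight $\sqrt r$ on the residual is also the largest possible at this cost. By Lemma~\ref{lem:norm}(b), a weight $\sqrt{r'}$ with $r\le r'\le m$ would control $\norm{\cdot}_{(r')}$, for which the lower bound is $r'/r$ times larger.}\end{rem}

The second lower bound concerns PMRC. In stage $k$, that method starts from $M=0$ and performs $T$ updates
\[
M\leftarrow(1-\beta)M+\beta P_k^\top G,\qquad W\leftarrow W-\eta\big(P_k\msign(M)+\gamma Q_kG\big),\qquad G=g(W).
\]
We start from $W=0$ and $P_1=[e_1,\dots,e_r]$. As in GaLore, $P_{k+1}$ consists of the leading $r$ left singular vectors of a stochastic gradient, here the last one of stage $k$. These bases are admissible in \citet{Yang}.

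\begin{thm}[Separation from PMRC]\label{thm:pmrc}
Let $m\ge2r+1$, $n\ge m+N$, $0<\epsilon<\sigma$, $\epsilon^2\le L_*\Delta/4$ and
\[
N\le\frac{r^2L_*\Delta\sigma^2}{80\epsilon^4}.
\]
For every $\eta,\gamma\ge0$, $\beta\in(0,1]$ and $T\ge2$, there are an objective with spectral smoothness at most $L_*$ and gap at most $\Delta$, and an unbiased oracle with $\norm\xi_F=\sigma$, such that $\norm{\nabla F}_{(r)}=\epsilon$ at each of the first $N$ query points of PMRC.
\end{thm}

\section{Conclusion}
Optimizer state of rank $O(r)$ suffices to control the leading $r$ singular values of the gradient, and a weighted tail, with the best sample complexity available to any stochastic-gradient method. This holds for finite-variance and heavy-tailed noise. The results are theoretical. They assume exact arithmetic, the universal constants in the memory and step size are large, and we have not tested DMRC in training. Our optimality claims concern $\norm{\cdot}_{(r)}$; we make none for the conversion to the full nuclear norm.

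\appendix
\section{Proofs of the Theorems}
\subsection{Proof of Theorem~\ref{thm:single}}
For a random matrix $X$, let $\rms X_{(r)}=(\E\norm X_{(r)}^2)^{1/2}$, and define $\rms X_{[r]}$ in the same way. Both satisfy the triangle inequality. For a block $I$, put
\[
A_I=\frac1T\sum_{t\in I}G_t,\qquad\theta_I=\frac{|I|}T,\qquad\text{and let}\qquad\rho=\max_{t\le T}\rms{W_t-W_1}_{[r]}.
\]
We use two lemmas, proved in Appendix~\ref{app:lemmas}. The first concerns one sketch of a fixed matrix.

\begin{lem}\label{lem:sketch}
For a fixed $A$ and $1\le\ell\le m$, the matrices in \eqref{eq:direction} satisfy
\[
\E\norm R_{[\ell]}^2\le\frac{26}{\ell^2}\norm A_{(\ell)}^2,\qquad
\E\ip AD\ge\frac16\norm A_{(\ell)}^2,\qquad
\E\norm D_{[\ell]}^2\le81\norm A_{(\ell)}^2.
\]
\end{lem}

The second handles the feedback between the iterates and the gradients.

\begin{lem}\label{lem:stage}
Run one stage in the setting of Theorem~\ref{thm:single}, or with clipping in the setting of Theorem~\ref{thm:heavy}. Then $\rho<\infty$ and $W_{T+1}=W_1-\eta D$, where $D$ is given by \eqref{eq:direction} for $A=A_{\{1,\dots,T\}}$ and $\ell=r$. Suppose that a fixed matrix $V$ and a number $\delta\ge0$ satisfy
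\begin{equation}\label{eq:block}
\rms{A_I-\theta_IV}_{(r)}\le\sqrt{\theta_I}\,(\delta+3L_r\rho)\qquad\text{for every block }I.
\end{equation}
Then, with $v=\norm V_{(r)}$,
\[
L_r\rho\le\frac{v+\delta}{1800},\qquad
\E\Big[\ip VD-\frac{L_r\eta}2\norm D_{[r]}^2\Big]\ge\frac{v^2}{30}-600\delta^2.
\]
\end{lem}

Take $V=\nabla F(W_1)$ and write $G_t=\nabla F(W_t)+\xi_t$. Then
\[
A_I-\theta_IV=\frac1T\sum_{t\in I}\xi_t+\frac1T\sum_{t\in I}\big(\nabla F(W_t)-V\big).
\]
The $\xi_t$ are martingale differences, so $\E|\sum_{t\in I}\xi_t|^2\le\theta_IT\nu^2$. Together with Assumption~\ref{ass:smooth}, this gives
\[
\rms{A_I-\theta_IV}_{(r)}\le\sqrt{\theta_I}\,\nu/\sqrt T+\theta_IL_r\rho.
\]
Hence \eqref{eq:block} holds with $\delta=\nu/\sqrt T$. Integrating Assumption~\ref{ass:smooth} along a segment yields
\begin{equation}\label{eq:descent}
F(W_{T+1})\le F(W_1)-\eta\Big(\ip{\nabla F(W_1)}D-\frac{L_r\eta}2\norm D_{[r]}^2\Big).
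\end{equation}
The first claim follows from Lemma~\ref{lem:stage}. For the second, square the inequality
\[
\rms{\nabla F(W_t)}_{(r)}\le v+L_r\rho\le v+(v+\delta)/1800.
\]

\subsection{Proof of Theorem~\ref{thm:multi}}
Let $v_k=\norm{\nabla F(W_{k,1})}_{(r)}$. Apply Theorem~\ref{thm:single} conditionally on the history before stage $k$ and sum over $k$. By Assumption~\ref{ass:gap},
\[
\frac1K\sum_{k=1}^K\E v_k^2\le\frac{30\Delta}{\eta K}+\frac{18000\nu^2}T.
\]
The second claim of Theorem~\ref{thm:single} now gives \eqref{eq:main}. Finally, take $K=\lceil180\Delta/(\eta\epsilon^2)\rceil$, and let $T$ be the smallest power of two that is at least $\max\{1,108002\,\nu^2/\epsilon^2\}$.

\subsection{Proof of Theorem~\ref{thm:heavy}}
In this proof, norms without a subscript are $\norm{\cdot}_{(r)}$. The map $\clip$ is $2$-Lipschitz. Indeed, if $a=\max\{\tau,\norm X\}\ge b=\max\{\tau,\norm Y\}$, then
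\[
\norm{\clip(X)-\clip(Y)}\le\frac\tau a\norm{X-Y}+\frac{\tau\norm Y}{ab}(a-b)\le2\norm{X-Y}.
\]
The parameters satisfy $\sigma^p\tau^{1-p}=\epsilon/1600$ and $\tau\ge1600\sigma\ge\epsilon$.

Condition on the start of a stage, and let $\E_t$ denote expectation given the history before query $t$. Write $g(W_t)=\nabla F(W_t)+\xi_t$ and define
\[
V_t=\clip(\nabla F(W_t)),\qquad V=V_1,\qquad\zeta_t=G_t-V_t,\qquad b_t=\E_t\zeta_t.
\]

\emph{Fluctuation.} Since $\norm{\zeta_t}\le2\min\{\tau,\norm{\xi_t}\}$, we have $\E_t\norm{\zeta_t}_F^2\le4\tau^{2-p}\sigma^p=\tau\epsilon/400$. Using $\norm\cdot\le\sqrt r\norm\cdot_F$ and the orthogonality of martingale differences,
\[
\rms{\tfrac1T\textstyle\sum_{t\in I}(\zeta_t-b_t)}_{(r)}^2\le\theta_I\dfrac{r\tau\epsilon}{400T}\le\theta_I\Big(\dfrac\epsilon{800}\Big)^2.
\]

\emph{Bias.} If $\norm{\nabla F(W_t)}\le\tau/2$, then $V_t=\E_tg(W_t)$, and so
\[
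\norm{b_t}\le\E_t(\norm{g(W_t)}-\tau)_+\le\E_t(\norm{\xi_t}-\tau/2)_+\le\sigma^p(\tau/2)^{1-p}\le\epsilon/800.
\]
Otherwise $\norm{V_t}\ge\tau/2$, and $\norm{b_t}\le2\sigma\le\norm{V_t}/400$. In both cases $\norm{b_t}\le\epsilon/800+\norm{V_t}/400$.

\emph{Descent.} We also have $\norm{V_t-V}\le2L_r\norm{W_t-W_1}_{[r]}$. Decompose $G_t-V=(\zeta_t-b_t)+b_t+(V_t-V)$. The preceding bounds give
\[
\rms{A_I-\theta_IV}_{(r)}\le\sqrt{\theta_I}\frac\epsilon{800}+\theta_I\Big(\frac\epsilon{800}+\frac{v+2L_r\rho}{400}+2L_r\rho\Big),\qquad v=\norm V.
\]
Thus \eqref{eq:block} holds with $\delta=(\epsilon+v)/400$, for which $v^2/30-600\delta^2\ge(2v^2-\epsilon^2)/100$.

Let $w=\norm{\nabla F(W_1)}$ and $\lambda=\max\{1,w/\tau\}$, so that $\nabla F(W_1)=\lambda V$. Since $\lambda\ge1$, inequality \eqref{eq:descent} and Lemma~\ref{lem:stage} imply
\[
F(W_1)-\E F(W_{T+1})\ge\eta\lambda\,\E\Big[\ip VD-\frac{L_r\eta}2\norm D_{[r]}^2\Big]\ge\frac{\eta\lambda(2v^2-\epsilon^2)}{100}\ge\frac{\eta\epsilon(w-2\epsilon)}{100}.
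\]
If $w\le\tau$, the last step holds because $\lambda=1$, $v=w$ and $2w^2-\epsilon w+\epsilon^2\ge0$. If $w>\tau$, it holds because $v=\tau$ and $\lambda(2\tau^2-\epsilon^2)\ge w\tau\ge w\epsilon$.

Summing over stages, the average of $\E w$ is at most $2\epsilon+100\Delta/(\eta K\epsilon)\le3\epsilon$. Within a stage, Lemma~\ref{lem:stage} and $v\le w$ give
\[
\E\norm{\nabla F(W_t)}\le w+L_r\rho\le1.01w+0.01\epsilon.
\]
This proves the bound $4\epsilon$. The value of $N=KT$ follows from $K=O(L_r\Delta/\epsilon^2)$ and $T\le2r(1600\sigma/\epsilon)^{p/(p-1)}$.

\subsection{Proof of Theorem~\ref{thm:lower}}
Applied to $\R^{r\times n}$, Theorem 3.1 of \citet{ZhangLin} says the following. Under \eqref{eq:regime}, for the objectives, oracles and algorithms described in Theorem~\ref{thm:lower}, reaching $\E\norm{\nabla f}_*\le\epsilon$ takes $\Omega_p(rL_*\Delta\sigma^{p/(p-1)}\epsilon^{-(3p-2)/(p-1)})$ queries in the worst case.

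Given such an objective $f$ with oracle $g_f$, let $P=[e_1,\dots,e_r]\in\R^{m\times r}$ and define $F(W)=f(P^\top W)$ and $g(W)=Pg_f(P^\top W)$. The bounds on smoothness, gap and noise are preserved. By Lemma~\ref{lem:norm}(b),
\[
\norm{\nabla F(W)}_{(r)}=\norm{\nabla f(P^\top W)}_*.
\]
Any algorithm for $F$ therefore yields one for $f$ with the same accuracy and number of queries.

\subsection{Proof of Theorem~\ref{thm:pmrc}}
We combine two known devices: noise that captures the SVD basis \citep{GoLore}, and noise in a new coordinate at each step that cancels the progress of SGD \citep{Drori}. Number the query points $W_1,\dots,W_N$ across stages. Let $E_{i,j}$ denote the $m\times n$ matrix units, and set
\[
h=\eta\gamma,\qquad a=\frac{h\epsilon^2}r,\qquad B=\sum_{i=r+1}^{2r}E_{i,i},\qquad B'=\frac\sigma{\sqrt r}\sum_{i=1}^rE_{i,i}.
\]
Define $\phi$ by $\phi(0)=0$ and $\phi'(x)=\min\{1,\max\{0,x/\Delta+3/2\}\}$. Then $\inf\phi=-\Delta$, the derivative $\phi'$ is $(1/\Delta)$-Lipschitz, and $\phi'=1$ on $[-\Delta/2,\infty)$.

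We take $F=\phi\circ u$ with $u(0)=0$, so the gap is at most $\Delta$. Neither $u$ nor the noise will depend on the first $r$ rows of $W$. All signs $\pm$ below are independent and uniform. Since $\sigma/\sqrt r>\epsilon/r$, the leading $r$ left singular vectors of $(\epsilon/r)B\pm B'$ span the same space as $P_1$. While the basis spans this space, the Muon term changes only the first $r$ rows, and the other rows follow SGD with step size $h$.

\emph{Case 1: $aN\le\Delta/2$.} Let $u(W)=(\epsilon/r)\ip BW$, with noise $\pm B'$ everywhere. The spectral smoothness of $F$ is at most $\epsilon^2/\Delta\le L_*$. By induction, the span of the basis never changes, $u(W_t)=-(t-1)a\ge-\Delta/2$, and $\nabla F(W_t)=(\epsilon/r)B$.

\emph{Case 2: $aN>\Delta/2$.} Let $a_t=0$ if $T\mid t$, let $a_t=2a$ if $T\mid t+1$, and let $a_t=a$ otherwise. Define
\[
u(W)=\frac\epsilon r\ip BW+\sum_{t=1}^Na_t\sin^2\Big(\frac{\pi\ip{E_{m,m+t}}W}{2h\sigma}\Big).
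\]
At points with $\ip BW=-(t-1)h\epsilon$ for some $t\in\{1,\dots,N\}$ with $T\nmid t$, the noise is $\pm\sigma E_{m,m+t}$. At all other points it is $\pm B'$.

We claim that the following hold at step $t$. The basis has its initial span, and $\ip B{W_t}=-(t-1)h\epsilon$. Entry $(m,m+s)$ of $W_t$ equals $\pm h\sigma$ if $s<t$ and $T\nmid s$, and is zero otherwise. These properties hold at $t=1$. When they hold at step $t$, every sine-squared term has zero derivative and
\[
u(W_t)=\sum_{s<t}(a_s-a)\in\{0,a\}.
\]
Hence $\nabla F(W_t)=(\epsilon/r)B$. The update then gives the properties at step $t+1$, since the basis is refreshed only when $T\mid t$, where the noise is $\pm B'$.

It remains to check smoothness. The gradient of the sum is supported on one row, so
\[
\norm{\nabla u}_*\le c_1:=\epsilon+\frac{\pi\epsilon^2\sqrt N}{r\sigma}.
\]
The Euclidean norm of a row is at most the spectral norm of the matrix. Therefore $\nabla u$ is Lipschitz from the spectral to the nuclear norm with constant
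\[
c_2:=\frac{\pi^2a}{h^2\sigma^2}=\frac{\pi^2\epsilon^4}{r^2a\sigma^2}\le\frac{2\pi^2N\epsilon^4}{r^2\Delta\sigma^2}.
\]
Since $\nabla F=\phi'(u)\nabla u$, the spectral smoothness of $F$ is at most
\[
c_2+\frac{c_1^2}\Delta\le\frac{2\epsilon^2}\Delta+\frac{4\pi^2N\epsilon^4}{r^2\Delta\sigma^2}\le L_*.
\]
In both cases $\norm{\nabla F(W_t)}_{(r)}=\norm{(\epsilon/r)B}_{(r)}=\epsilon$ for all $t\le N$.

\section{Proofs of Supporting Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:norm}}
We have $\norm D_{[1]}=\norm D_F$, $\norm D_{[m]}=\norm D_2$, and $\norm D_{[\ell']}\le\norm D_{[\ell]}\le\sqrt{\ell'/\ell}\norm D_{[\ell']}$. Taking duals proves (a).

For the first part of (b), test $X$ against $P\msign(P^\top X)$, whose spectral norm is at most $1$ and whose rank is at most $d$. For the second, write $X=PP^\top X+QX$ and apply (a) to each term.

For (c), let $Y$ have the singular vectors of $X$ and singular values $\min\{s_i,s_\ell\}$. Then $\norm Y_F^2=\ell s_\ell^2+\norm{X_{>\ell}}_F^2$, so $\norm Y_{[\ell]}=\norm Y_F/\sqrt\ell$. Thus
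\[
\norm Y_F^2\le\ip XY\le\norm X_{(\ell)}\norm Y_F/\sqrt\ell,
\]
which gives $\norm Y_F^2\le\norm X_{(\ell)}^2/\ell$. The claim follows because $\norm{X_{>\ell}}_2\le s_\ell$.

\subsection{Proof of Lemma~\ref{lem:sketch}}
We use the following facts from \citet[Propositions 10.1, A.3 and A.5]{HMT}. For fixed $S,H$ and a standard Gaussian matrix $\Gamma$,
\begin{equation}\label{eq:g1}
\E\norm{S\Gamma H}_F^2=\norm S_F^2\norm H_F^2,\qquad
\E\norm{S\Gamma H}_2\le\norm S_2\norm H_F+\norm S_F\norm H_2.
\end{equation}
For a standard Gaussian $\Gamma\in\R^{b\times d}$ with $b\ge d+2$, and with $q=b-d+1$,
\begin{equation}\label{eq:g2}
\E\norm{\Gamma^\dagger}_F^2=\frac d{b-d-1},\qquad
\Pr\{\norm{\Gamma^\dagger}_2\ge x\}\le\Big(\frac{e\sqrt b}{qx}\Big)^q\quad\text{if }d\ge2,\ x>0.
\end{equation}

\emph{A Gaussian estimate.} Let $U$ be a basis with $1\le d\le a$ columns, let $U^\top H=0$, and let $\Gamma$ be standard Gaussian with $4a$ rows. We claim that $Z=(\Gamma U)^\dagger\Gamma H$ satisfies
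\begin{equation}\label{eq:gauss}
\E Z=0,\qquad\E\norm Z_F^2\le\tfrac12\norm H_F^2,\qquad
\E\norm Z_2^2\le\tfrac32\norm H_2^2+\tfrac8a\norm H_F^2.
\end{equation}
The matrices $\Gamma U$ and $\Gamma H$ are independent, which gives $\E Z=0$. Put $S=(\Gamma U)^\dagger$. By \eqref{eq:g2}, $\E\norm S_F^2\le a/(3a-1)\le1/2$, and \eqref{eq:g1} gives the Frobenius bound. If $d\ge2$, integrating the tail bound with $q\ge3a+1$ yields
\[
\E\norm S_2^2\le\frac{4e^2a}{q(q-2)}\le\frac{4e^2a}{9a^2-1}\le\frac4a.
\]
If $d=1$, then $\E\norm S_2^2=1/(4a-2)\le4/a$ as well. Given $S$, the Gaussian Poincar\'e inequality bounds the variance of $\norm Z_2$ by $\norm S_2^2\norm H_2^2$. With \eqref{eq:g1}, we obtain
\[
\E[\norm Z_2^2\mid S]\le2\norm S_2^2\norm H_F^2+3\norm S_F^2\norm H_2^2.
\]
Averaging over $S$ proves \eqref{eq:gauss}.

\emph{The basis.} Assume $A\ne0$, since otherwise the lemma is trivial. Let $V\in\R^{n\times\ell}$ contain the leading right singular vectors of $A$, and put $H=A_{>\ell}=A(I-VV^\top)$. Define $Z_1=(\Omega^\top V)^\dagger\Omega^\top H^\top$. Almost surely $V^\top\Omega$ has full row rank, so
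\[
A\Omega(V^\top\Omega)^\dagger=AV+Z_1^\top.
\]
Since $QA\Omega=0$, it follows that $QA=Q(H-Z_1^\top V^\top)$. As $HV=0$, we get $(QA)(QA)^\top=Q(HH^\top+Z_1^\top Z_1)Q$. Applying \eqref{eq:gauss} with $a=\ell$ gives
\begin{equation}\label{eq:range}
\E\norm{QA}_F^2\le\tfrac32\norm H_F^2,\qquad
\E\norm{QA}_2^2\le\tfrac52\norm H_2^2+\tfrac8\ell\norm H_F^2.
\end{equation}

\emph{The residual.} Condition on $\Omega$. Almost surely $\Psi P$ has full column rank, so $M=P^\top A+Z_2$ with $Z_2=(\Psi P)^\dagger\Psi QA$. Hence $R=QA-PZ_2$ and $R^\top R=(QA)^\top QA+Z_2^\top Z_2$. By \eqref{eq:gauss} with $a=4\ell$,
\[
\E_\Psi\norm R_{[\ell]}^2\le\E_\Psi\big[\norm R_2^2+\norm R_F^2/\ell\big]\le\tfrac52\norm{QA}_2^2+\tfrac7{2\ell}\norm{QA}_F^2.
\]
By \eqref{eq:range}, the full expectation is at most $\frac{25}4\norm H_2^2+\frac{101}{4\ell}\norm H_F^2$. Lemma~\ref{lem:norm}(c) now proves the first claim.

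\emph{Alignment.} Let $x=\norm{P^\top A}_*$ and $y=\sqrt\ell\norm{QA}_F$. Since $\E_\Psi Z_2=0$, we have $\E_\Psi\ip A{\ell R}=y^2$, and Jensen's inequality gives $\E_\Psi\norm M_*^2\ge x^2$. The rank of $Z_2$ is at most $4\ell$, so $\E_\Psi\norm{Z_2}_*^2\le2y^2$. Moreover,
\[
\norm M_*\ip{P^\top A}{\msign(M)}\ge\norm M_*^2-\norm M_*\norm{Z_2}_*\ge\tfrac12\big(\norm M_*^2-\norm{Z_2}_*^2\big).
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:norm}(b),
\[
\E_\Psi\ip AD\ge y^2+\frac{x^2-2y^2}4=\frac{x^2}4+\frac{y^2}2\ge\frac{(x+y)^2}6\ge\frac{\norm A_{(\ell)}^2}6.
\]

\emph{Length.} Since $\norm{P\msign(M)}_{[\ell]}\le2$, we have $\norm D_{[\ell]}\le\ell\norm R_{[\ell]}+x+\norm{Z_2}_*$. Lemma~\ref{lem:norm}(b) gives $x\le2\norm A_{(\ell)}$. By \eqref{eq:range} and Lemma~\ref{lem:norm}(c), $\E\norm{Z_2}_*^2\le3\ell\norm H_F^2\le3\norm A_{(\ell)}^2$. Therefore
\[
(\E\norm D_{[\ell]}^2)^{1/2}\le(\sqrt{26}+2+\sqrt3)\norm A_{(\ell)}\le9\norm A_{(\ell)}.
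\]

\subsection{Proof of Lemma~\ref{lem:stage}}
\emph{The iterates.} For a block $I$ of an active level, let $R_I$ be the residual \eqref{eq:direction} obtained from its sketch of $A_I$. For other blocks, let $R_I=A_I$. The binary expansion of $t$ determines a partition $\mathcal B(t)$ of $\{1,\dots,t\}$ into blocks of decreasing length, with at most one block per level.

Let $j$ be the level chosen in line 4 at iteration $t$. The partition $\mathcal B(t-1)$ has no block of level $j$. Merging its blocks of levels $i>j$ with $\{t\}$ creates one block of level $j$ and produces $\mathcal B(t)$. Line 6 adds the new gradient, cancels the corrections of the merged blocks, and applies the correction of the new block. By induction, at the end of iteration $t$ of the loop,
\begin{equation}\label{eq:invariant}
W_{t+1}-W_1=-\eta r\sum_{I\in\mathcal B(t)}R_I.
\end{equation}
For $t=T$ the only block is the whole stage, whose sketch has size $\ell_0=r$. Line 9 then gives $W_{T+1}=W_1-\eta D$.

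\emph{Independence.} The Gaussian matrices of a block $I$ affect no iterate until the last gradient of $I$ has been drawn. They are therefore independent of $A_I$, and Lemma~\ref{lem:sketch} applies conditionally on $A_I$.

If the level $j$ of $I$ is active, then $r2^{-j/4}/2\le\ell_j\le r$. Since $\norm\cdot_{[r]}\le\norm\cdot_{[\ell_j]}$ and $\norm\cdot_{(\ell_j)}\le\norm\cdot_{(r)}$, we obtain
\begin{equation}\label{eq:level}
r\,\rms{R_I}_{[r]}\le2\sqrt{26}\;2^{j/4}\,\rms{A_I}_{(r)}.
\end{equation}
This also holds at an inactive level, where $r<2^{j/4}$ and $\norm{A_I}_{[r]}\le\norm{A_I}_F\le\norm{A_I}_{(r)}$.

If $W_1,\dots,W_t$ are square integrable, so are $G_1,\dots,G_t$, either by Assumptions~\ref{ass:smooth} and~\ref{ass:noise} or by clipping. Then \eqref{eq:invariant} and \eqref{eq:level} show the same for $W_{t+1}$ when $t<T$. Hence $\rho<\infty$.

\emph{The radius.} By \eqref{eq:block}, a block of level $j$ satisfies $\rms{A_I}_{(r)}\le2^{-j/2}(v+\delta+3L_r\rho)$. For $t<T$, only levels $j\ge1$ occur in \eqref{eq:invariant}, each at most once. Therefore
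\[
\rho\le2\sqrt{26}\,\eta\,(v+\delta+3L_r\rho)\sum_{j\ge1}2^{-j/4}\le54\eta\,(v+\delta+3L_r\rho).
\]
Since $L_r\eta\le10^{-5}$, rearranging gives $L_r\rho\le(v+\delta)/1800$.

\emph{The final step.} Put $a=\rms A_{(r)}$ and $b=\rms{A-V}_{(r)}$. Lemma~\ref{lem:sketch}, applied conditionally on $A$, gives $\E\ip AD\ge a^2/6$ and $\rms D_{[r]}\le9a$. Duality and the Cauchy--Schwarz inequality give $\E\ip{A-V}D\le9ab$. Hence
\[
\E\Big[\ip VD-\frac{L_r\eta}2\norm D_{[r]}^2\Big]\ge\frac{a^2}7-9ab\ge\frac{a^2}{14}-\frac{567}2b^2\ge\frac{v^2}{28}-284b^2,
\]
where the last step uses $a^2\ge v^2/2-b^2$. Finally, \eqref{eq:block} for the whole stage and the radius bound give $b\le\delta+(v+\delta)/600$. Thus $b^2\le2.01\delta^2+v^2/180000$, and the right-hand side is at least $v^2/30-600\delta^2$.

\end{document}
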